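\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ndet}{n_{\mathrm{det}}}
\newcommand{\nrand}{n_{\mathrm{rand}}}
\allowdisplaybreaks

\title{Optimal Batch Multivalid Conformal Prediction\\ with Deterministic Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much calibration data multivalid conformal prediction needs, as a joint function of the squared coverage error $\alpha$, the Lipschitz constant $\rho$ of the conditional score distributions, and the number of groups $|\cG|$. Jung, Noarov, Ramalingam and Roth learn a deterministic threshold function from $\widetilde O(\rho^9\alpha^{-6}\log|\cG|)$ samples. We give a polynomial-time algorithm that obtains the same coverage guarantee from $\widetilde O(\rho\,\alpha^{-3/2}+\alpha^{-1}\log|\cG|)$ samples. Earlier methods with exponent $3/2$ randomize their thresholds at test time.

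This rate is optimal in all three parameters, up to a factor $\log(1/\alpha)\log\log(1/\alpha)$, until $\rho$ reaches $e^{\Theta(1/\sqrt\alpha)}+\alpha^{-1/2}\log|\cG|$. At that point the dependence on $\rho$ stops. For randomized thresholds it stops at $e^{\Theta(1/\sqrt\alpha)}$, however many groups there are. As a consequence, deterministic thresholds can require a factor $\Omega(1/\alpha)$ more data than randomized ones, in contrast to mean multicalibration.
\end{abstract}

\section{Introduction}

Suppose that labeled examples $(x,y)$ come from an unknown distribution, and that a non-conformity score $s(x,y)\in[0,1]$ measures how poorly the label $y$ fits a model's prediction at $x$. Any threshold function $f$ defines prediction sets
\[
\mathcal T^f(x)=\{y: s(x,y)\le f(x)\}.
\]
Split conformal prediction fits a constant $f$, so that these sets contain the true label with a target probability $q$ on average over the population. Multivalid coverage \cite{gupta,bastani,jung} asks for more. Given a collection $\cG$ of possibly overlapping groups, it requires
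\[
\Pr[y\in\mathcal T^f(x)\mid g(x)=1,\ f(x)=v]\approx q
\]
for every group $g$ and threshold $v$. The error on a group is the sum of the squared deviations from $q$, each weighted by the probability of its conditioning event.

Jung et al.\ \cite{jung} showed that their algorithm \texttt{BatchMVP} makes this error $O(\alpha)$ on every group using $\widetilde O(\rho^9\alpha^{-6}\log|\cG|)$ samples, when the conditional score CDFs are $\rho$-Lipschitz. Its output is a deterministic function, so the same individual always receives the same prediction set. Collina et al.\ \cite{collina} later identified $3/2$ as the optimal exponent of $1/\alpha$ for a closely related error, treating $\rho$ as a constant. Their predictor draws a new random threshold at every query. Can a deterministic function attain that exponent, and what is the correct dependence on $\rho$? We answer both questions.

\subsection{Our Results}

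Let $\ndet(\alpha,\rho,M)$ be the minimax number of samples needed to reach error $\alpha$ on at most $M$ groups with a deterministic threshold function. Let $\nrand(\alpha,\rho,M)$ be the same quantity for randomized thresholds. Section~\ref{sec:prelim} gives formal definitions. Write $d=\ln M$, and for $b>0$ put
\[
\mathsf D_b=\frac d\alpha+\frac{\min\{\rho,\ e^{b/\sqrt\alpha}+d/\sqrt\alpha\}}{\alpha^{3/2}},
\qquad
\mathsf R_b=\frac d\alpha+\frac{\min\{\rho,\ e^{b/\sqrt\alpha}\}}{\alpha^{3/2}}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$, and for each $q\in(0,1)$ there are $c,\alpha_0>0$, such that for all $\alpha\le\alpha_0$, $\rho\in[3,\infty]$ and $M\ge\alpha^{-2}$,
\begin{align*}
c\,\mathsf D_c&\le \ndet(\alpha,\rho,M)\le C\ln(1/\alpha)\ln\ln(1/\alpha)\,\mathsf D_C,\\
c\,\mathsf R_c&\le \nrand(\alpha,\rho,M)\le C\ln\ln(1/\alpha)\,\mathsf R_C.
\end{align*}
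The upper bounds are attained in time polynomial in the sample size and the number of groups.
\end{theorem}

The conditions on $\rho$ and $M$ are used only for the lower bounds. The theorem leaves open the displayed logarithmic factors and the constant in the exponent.

\paragraph{Optimal Deterministic Thresholds: \texttt{DetMVP}}
With probability $1-\delta$, our algorithm returns a deterministic function with error at most $\alpha$ from
\begin{equation}\label{eq:headline}
O\left(\ln\frac1{\alpha\delta}\cdot\left(\frac{\rho\ln\ln(1/\alpha)}{\alpha^{3/2}}+\frac{\ln(|\cG|/\delta)}{\alpha}\right)\right)
\end{equation}
samples. It uses randomness only during training. Relative to \cite{jung}, the exponent of $1/\alpha$ falls from $6$ to $3/2$, the exponent of $\rho$ falls from $9$ to $1$, and the number of groups enters additively.

\paragraph{The Dependence on Smoothness}
The term $\rho\,\alpha^{-3/2}$ is necessary for every $\rho\le e^{c/\sqrt\alpha}$, even with randomized thresholds and only $\alpha^{-2}$ groups. This lower bound loses no logarithmic factor. For deterministic thresholds it continues to hold up to $\rho=e^{c/\sqrt\alpha}+d/\sqrt\alpha$. A second configuration of our algorithm shows that these are the right places for the dependence on $\rho$ to end.

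\paragraph{The Cost of Determinism}
For $\rho\le e^{c/\sqrt\alpha}$, randomization saves at most logarithmic factors. Now let $d\ge e^{C/\sqrt\alpha}/\sqrt\alpha$. As $\rho$ grows from $d\sqrt\alpha$ to $d/\sqrt\alpha$, the deterministic sample complexity rises from $d/\alpha$ to $d/\alpha^2$, while the randomized one stays at $d/\alpha$, all up to logarithms of $1/\alpha$. Such group collections are extremely large. They show that quantile multicalibration has no general derandomization that preserves sample complexity up to logarithms of $1/\alpha$.

\subsection{Additional Related Work}

Multicalibration was introduced for means by H\'ebert-Johnson et al.\ \cite{hkrr}. Hu et al.\ \cite{hu} give online algorithms for elicitable properties, including quantiles. Their stated squared error after $T$ rounds is $\widetilde O((\rho^2+\log|\cG|)T^{-2/3})$, without tuning to $\rho$. Collina et al.\ \cite{collina} convert this into a randomized batch predictor and prove a lower bound $\widetilde\Omega(\alpha^{-3/2})$. Both papers divide the squared bias by the mass of a whole level set. We follow \cite{jung} and divide by the mass of its intersection with the group, which gives a larger error. Lu et al.\ \cite{multilevel} treat multilevel properties with randomized predictors. Gibbs et al.\ \cite{gibbs} obtain group conditional coverage without conditioning on the threshold.

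The closest work to our upper bound is that of Noarov and Roth \cite{nr}, who derandomize \emph{mean} multicalibration under $\ell_1$ error at the optimal rate. We use their scheme: restrict each point to a confidence interval, learn a randomized predictor, and fix one seed per lexicographic cell. An $\ell_1$ error of $\alpha$ guarantees only a squared error of $\alpha$, so an $\ell_1$ analysis would lead to the exponent $3$. We reach $3/2$ with quadratic tests that are clipped at each point to the width of its confidence interval. The learning step combines defensive forecasting \cite{vts}, second-order exponential weights \cite{squint}, and the two-point responses of \cite{foster,gupta,bastani}.

Our lower bounds build on the staircase of hidden bits and the dyadic low-correlation groups of \cite{collina}. We add a width parameter to the staircase and account for each distance scale separately. Lu, Noarov and Roth \cite{lnr} separate deterministic from randomized predictors for calibrated multiaccuracy, a weaker requirement than multicalibration. As in their proof, we use exponentially many sign tests to force a deterministic predictor to be accurate pointwise. Finally, Hilbert's inequality has been used to bound order patterns in inner products by Srinivasan and Yehudayoff \cite{sy} and by Jing \cite{jing}. Lemma~\ref{lem:ladder} is a weighted refinement of that argument.

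\section{Preliminaries}\label{sec:prelim}

Let $\cS$ be the joint distribution of a feature vector $x\in\cX$ and its score $s\in[0,1]$. Write $F_x$ for the conditional CDF of $s$. As in \cite{jung}, every $F_x$ is continuous. We call $\cS$ \emph{$\rho$-Lipschitz} if every $F_x$ is, and $\rho=\infty$ imposes nothing beyond continuity. Fix $q\in(0,1)$ and define the \emph{residual}
\[
r_x(v)=F_x(v)-q.
\]
It is nondecreasing in $v$, with $r_x(0)=-q$ and $r_x(1)=1-q$. Groups are functions $g:\cX\to\{0,1\}$. Throughout, $\eps=\sqrt\alpha$ and $\sgn(0)=1$.

\begin{definition}
A \emph{threshold rule} $\phi$ assigns to each $x$ a distribution $\phi_x$ on a common finite subset of $[0,1]$. Under $\Pr_\phi$ and $\E_\phi$ we draw $(x,s)\sim\cS$ and then $v\sim\phi_x$. The rule is \emph{deterministic} if each $\phi_x$ is a point mass at some $f(x)$. Its error is
\[
\Err(\phi)=\max_{g\in\cG}\sum_u\Pr_\phi[g(x)=1,v=u]\Big(q-\Pr_\phi[s\le u\mid g(x)=1,v=u]\Big)^2 .
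\]
\end{definition}

For a deterministic $f$, the condition $\Err(f)\le\alpha$ is exactly $\alpha$-approximate quantile multicalibration as defined in \cite{jung}. By Cauchy--Schwarz, $\Err(\phi)\le\alpha$ implies
\begin{equation}\label{eq:l1}
\big|\E_\phi[g(x)\theta(v)r_x(v)]\big|\le\eps\quad\text{for all }g\in\cG\text{ and }\theta:[0,1]\to[-1,1].
\end{equation}

\begin{definition}
$\nrand(\alpha,\rho,M)$ is the least $n$ with the following property. For every $\cX$ and every $\cG$ with $|\cG|\le M$, there is a possibly randomized learner that, given $n$ i.i.d.\ samples from any $\rho$-Lipschitz $\cS$, outputs a rule of error at most $\alpha$ with probability at least $2/3$. We define $\ndet$ in the same way, but require the output to be a deterministic rule.
\end{definition}

\section{Algorithms}\label{sec:algs}

Our algorithms see $x$ only through its membership vector $(g(x))_{g\in\cG}$. Conditioning on this vector averages the CDFs $F_x$, which preserves continuity and the Lipschitz constant. For the upper bounds we may therefore take $\cX=\{0,1\}^{\cG}$, ordered lexicographically. Write $p_x$ for the mass of a point and $p(A)$ for the mass of a set.

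We use two independent samples $S_1,S_2$, each of size $n$. Assume $\alpha\le1/16$ and $\delta\le1/2$, and set
\[
L=\ln\frac{25}{\alpha\delta},\qquad N_*=2^{72/\eps+2},\qquad k_*=\lceil 2N_*/\alpha\rceil,\qquad m_*=\lceil k_*\ln(5k_*/\delta)\rceil .
\]
Proofs are given in the Appendix.

\subsection{Algorithmic Preliminaries}

The first sample decides which thresholds each point may use. Let $N_x$ be the number of occurrences of $x$ in $S_1$. If $N_x\ge1$, let $\hat F_x$ be the empirical CDF of their scores and put $e_x=\sqrt{L/N_x}$.

\begin{definition}[Plans]
Call $x$ \emph{frequent} if $N_x\ge L/\alpha$, and \emph{rare} otherwise. A frequent point is assigned its $\lceil qN_x\rceil$-th smallest score $\hat v_x$. A \emph{plan} also specifies a grid $V$, and for each rare $x$ a \emph{window} $V_x\subseteq V$ and a \emph{radius} $w_x$. We use two plans.
\begin{itemize}
\item \emph{Narrow plan.} Take an integer $m\ge\rho/\eps$ and $V=\{0,1/m,\dots,1\}$. If $N_x=0$, set $V_x=V$ and $w_x=1$. Otherwise set $V_x=V\cap[v_x^-,v_x^+]$ and $w_x=\min\{1,3e_x\}$. Here $v_x^-$ is the largest $v\in V$ with $\hat F_x(v)<q-e_x$, or $0$ if there is none. Similarly $v_x^+$ is the smallest $v\in V$ with $\hat F_x(v)>q+e_x$, or $1$ if there is none.
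\item \emph{Wide plan.} Take $m=m_*$, and assume $n\ge m$. Let $V$ consist of $0$, $1$ and the first $m$ scores in $S_1$. Set $V_x=V$ and $w_x=1$.
\end{itemize}
A rule \emph{follows} the plan if it plays $\hat v_x$ at frequent points and is supported on $V_x$ at rare points.
\end{definition}

A \emph{gap} is the interval between two consecutive grid points. We also partition $\cX$ into at most $2n+1$ \emph{cells}. Each point observed in $S_1$ is a cell, and so is each maximal run of consecutive unobserved points. Let $C(x)$ be the cell containing $x$. Put
\[
\tau=\frac{28L}{n}\ \text{ for the narrow plan},\qquad \tau=\frac{12L}{\alpha n}\ \text{ for the wide plan}.
\]

\begin{lemma}\label{lem:plan}
With probability at least $1-2\delta/5$ over $S_1$, the plan is \emph{sound}. This means that there is a set of \emph{good} points, determined by $S_1$ and of mass at least $1-\alpha$, such that:
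\begin{enumerate}
\item[(a)] every good frequent $x$ has $|r_x(\hat v_x)|\le\eps$;
\item[(b)] every good rare $x$ has
\[
r_x(\min V_x)\le0\le r_x(\max V_x),\qquad \max_{v\in V_x}|r_x(v)|\le w_x,\qquad w_x^2\,p(C(x))\le\tau;
\]
\item[(c)] in the wide plan, every gap $I$ has $\Pr[s\in I]\le\alpha/N_*$.
\end{enumerate}
\end{lemma}

We express the error through tests, using the identity $\beta^2=\max_\theta(2\theta\beta-\theta^2)$. One difficulty arises when we later fix the randomness of a rule. A heavy point that randomizes between two thresholds supplies a large negative term $-p_x\theta^2$ at both. This can hide the errors of other points, and after rounding one of the two terms disappears. Clipping the test prevents the learner from relying on such terms.

\begin{definition}[Clipped Tests]
Let $\Theta=\{0\}\cup\{\pm2^{-k}:k=0,1,\dots,\ 2^{-k}\ge\eps/2\}$. The family $\cH$ has one test $h$ for each $g\in\cG$ and $\theta:V\to\Theta$. It vanishes at frequent points, and at rare points it is
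\[
h(x,v)=g(x)\max\{-w_x,\min\{\theta(v),w_x\}\}.
\]
For a rule that follows the plan, define
\[
J_c(\phi,h)=\E_\phi\big[2h(x,v)r_x(v)-c\,h(x,v)^2\big].
\]
Let $J_c^\circ$ be the same expectation with the integrand multiplied by $\ind[x\text{ is good}]$. Finally, put
\[
\Lambda=\ln(5|\cG|/\delta)+(m+2)\ln|\Theta|\ \ge\ \ln(5|\cH|/\delta).
\]
\end{definition}

\begin{lemma}\label{lem:tests}
If $\phi$ follows a sound plan, then $\Err(\phi)\le4\alpha+\frac43\max_{h\in\cH}J_1^\circ(\phi,h)$.
\end{lemma}

\subsection{\texttt{MixMVP}: Obtaining a Randomized Rule}

We first construct a rule that performs well against a given distribution over tests, without knowing $\cS$.

\begin{definition}[Response]\label{def:response}
Let $\mu$ be a distribution on $\cH$. Put $a_x(v)=\E_{h\sim\mu}h(x,v)$ and $u_x(v)=\E_{h\sim\mu}h(x,v)^2$. The rule $\phi^\mu$ plays $\hat v_x$ at frequent points. At a rare point it uses the first case that applies, breaking ties toward smaller thresholds.
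\begin{enumerate}
\item If some $v\in V_x$ has $2|a_x(v)|\le u_x(v)/8+\alpha$, play $v$. In the remaining cases $a_x$ has no zero on $V_x$.
\item If $a_x(\min V_x)>0$, play $\min V_x$. Otherwise, if $a_x(\max V_x)<0$, play $\max V_x$.
\item If consecutive points $v<v'$ of $V_x$ have $a_x(v)>0>a_x(v')$, mix $v$ and $v'$.
\item Otherwise there are consecutive $v<v'$ in $V_x$ such that $a_x$ is negative on $V_x$ up to $v$ and positive from $v'$ on. Mix $v$ and $v'$, and call $x$ \emph{critical} for the gap between them.
\end{enumerate}
To mix $v$ and $v'$ is to play them with probabilities proportional to $|a_x(v')|$ and $|a_x(v)|$, respectively.
\end{definition}

The last case costs the square of the increase of $F_x$ across the gap. In the narrow plan, smoothness makes this small. In the wide plan we show instead that few gaps have a critical point, using the next lemma.

\begin{lemma}\label{lem:ladder}
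Let $(g,\theta)$ be a random element of $[0,1]^N\times[-1,1]^N$. Suppose that for all $i,j$,
\[
2\sgn(j-i)\,\E[g_i\theta_j]\ \ge\ \tfrac18\E[g_i\theta_j^2]+\eps^2 .
\]
Then $N\le N_*=2^{72/\eps+2}$.
\end{lemma}

A single application of Hilbert's inequality gives $N\le e^{O(1/\eps^2)}$. We apply it at every dyadic scale and use the quadratic term to link the scales.

\begin{lemma}\label{lem:response}
If the plan is sound, then $\E_{h\sim\mu}J_{1/8}(\phi^\mu,h)\le5\alpha$ for every $\mu$.
\end{lemma}

\begin{algo}[\texttt{MixMVP}]
Build a plan from $S_1$. Let $S_2=(x_t,s_t)_{t=1}^n$ and $\eta=1/72$. For $t=1,\dots,n$:
\begin{enumerate}
\item Set $\mu_t(h)\propto\exp\big(\eta\sum_{i<t}\ell_i(h)\big)$ and $\phi^t=\phi^{\mu_t}$.
\item Draw $v_t\sim\phi^t_{x_t}$ and set $\ell_t(h)=2h(x_t,v_t)(\ind[s_t\le v_t]-q)-\frac14h(x_t,v_t)^2$.
\end{enumerate}
Output $\bar\phi=\frac1n\sum_t\phi^t$.
\end{algo}

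\subsection{\texttt{DetMVP}: Obtaining a Deterministic Function}

We now fix the randomness of $\bar\phi$ once per cell.

\begin{algo}[\texttt{DetMVP}]
Run \texttt{MixMVP}. For each cell $C$, draw and store an independent seed $U_C$, uniform on $(0,1)$. Output the function $f$ that maps $x$ to the $U_{C(x)}$-quantile of $\bar\phi_x$.
\end{algo}

Because the tests are clipped, the good points of a cell contribute at most $3\tau$ to any test in absolute value. The variance of this contribution can be charged to the quadratic term.

\begin{lemma}\label{lem:round}
Fix a sound plan and $\bar\phi$. With probability at least $1-\delta/5$ over the seeds, every $h\in\cH$ satisfies
\[
J_1^\circ(f,h)\le J_{1/2}^\circ(\bar\phi,h)+18\tau\Lambda .
\]
\end{lemma}

\begin{remark}\label{rem:time}
Both algorithms use polynomially many arithmetic operations. The gain $\ell_t$ depends on $\theta$ only through $\theta(v_t)$. Hence the weight of $(g,\theta)$ has the form $\prod_{v\in V}\omega_t(g,v,\theta(v))$, and under $\mu_t$ the coordinates of $\theta$ are independent given $g$. The moments $a_x(v)$ and $u_x(v)$ can thus be computed from the $|\cG||V||\Theta|$ entries of $\omega_t$. The plan, these $n$ tables and the seeds describe $f$ completely.
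\end{remark}

\section{Out of Sample Generalization}\label{sec:gen}

Each rule $\phi^t$ is chosen before the $t$-th example is seen. We can therefore pass from Lemma~\ref{lem:response} to the population with two supermartingales.

\begin{lemma}\label{lem:hedge}
Fix a sound plan. With probability at least $1-2\delta/5$, every $h\in\cH$ satisfies
\[
J_{3/8}(\bar\phi,h)\le5\alpha+144\Lambda/n .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\cS$ be $\rho$-Lipschitz. For either plan, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item If $n\ge144\Lambda/\alpha$, the output of \texttt{MixMVP} has $\Err(\bar\phi)\le16\alpha$.
\item If $n\ge168L\Lambda/\alpha$ for the narrow plan, or $n\ge72L\Lambda/\alpha^2$ for the wide plan, the output of \texttt{DetMVP} has $\Err(f)\le20\alpha$.
\end{enumerate}
\end{theorem}

We have $\ln|\Theta|=O(\ln\ln(1/\alpha))$. Taking $m=\lceil\rho/\eps\rceil$ in the narrow plan and replacing $\alpha$ by $\alpha/20$ gives \eqref{eq:headline}. If $\rho$ is unknown, one can take the largest $m$ that the sample size permits.

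\begin{remark}
The population analysis of \texttt{BatchMVP} also shows that it does not increase the expected pinball loss $PB$ of an initial model $f_0:\cX\to[0,1]$. An approximate version holds here out of sample. Let $k=\lceil1/\eps\rceil$, and add the groups $\{f_0\ge i/k\}$ for $i=0,\dots,k$. Suppose that $\Err(f)\le\alpha$ on the enlarged collection. The conditional expected pinball loss is convex with derivative $r_x$, so
\[
PB(f)-PB(f_0)\le\E\big[(f(x)-f_0(x))\,r_x(f(x))\big]\le3\eps .
\]
The last step applies \eqref{eq:l1} to the group $i=0$ with $\theta(v)=v$, and to the others with $\theta=1$. It also uses $|f_0-\frac1k\sum_{i\ge1}\ind[f_0\ge i/k]|\le\eps$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For each $q\in(0,1)$ there are $c,\alpha_0>0$ such that for $\alpha\le\alpha_0$, $\rho\ge3$, $M\ge\alpha^{-2}$ and $d=\ln M$:
\begin{enumerate}
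\item[(a)] $\nrand\ge c\,d/\alpha$;
\item[(b)] $\nrand\ge c\,\alpha^{-3/2}\min\{\rho,e^{c/\eps}\}$;
\item[(c)] $\ndet\ge c\,\alpha^{-3/2}\min\{\rho,d/\eps\}$.
\end{enumerate}
\end{theorem}

For (b) and (c), we place $K$ score distributions on overlapping intervals and hide one bit in each, at a scale of order $\eps$. Lipschitz constant $\rho$ leaves room for $K$ of order $\rho/\eps$, and learning the bits takes order $K/\alpha$ samples. A threshold close to the quantile of its own point reveals that point's bit.

A rule can try to avoid this by using other thresholds. We bound the mass it places at each dyadic distance. Over the near scales these bounds form a geometric series. Each far scale can carry mass $O(\eps)$, so the far scales are of no use until there are order $1/\eps$ of them. This gives (b). For a deterministic rule, additional groups bound the total far mass regardless of the number of scales. This gives (c).

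\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from Theorem~\ref{thm:lower} after decreasing $c$, because $\ndet\ge\nrand$ and $\min\{\rho,A+B\}\le\min\{\rho,A\}+\min\{\rho,B\}$.

For the upper bounds, apply Theorem~\ref{thm:upper} with $\delta=1/3$ and with $\alpha/20$ in place of $\alpha$. The narrow plan has $\Lambda=O(d+(\rho/\eps)\ln\ln(1/\alpha))$, and the wide plan has $\Lambda\le d+e^{O(1/\eps)}$. Use whichever plan needs fewer samples. Remark~\ref{rem:time} gives the running time.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bastani} O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam and A.~Roth. Practical adversarial multivalid conformal prediction. NeurIPS, 2022.
\bibitem{collina} N.~Collina, J.~Lu, G.~Noarov and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
\bibitem{foster} D.~Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 1999.
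\bibitem{gibbs} I.~Gibbs, J.~Cherian and E.~Cand\`es. Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society B}, 2025.
\bibitem{gupta} V.~Gupta, C.~Jung, G.~Noarov, M.~Pai and A.~Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS, 2022.
\bibitem{hkrr} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
\bibitem{hu} L.~Hu, H.~Luo, S.~Senapati and V.~Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907, 2025.
\bibitem{jing} Y.~Jing. A note on quantitative stability in Hilbert spaces. arXiv:2604.26754, 2026.
\bibitem{jung} C.~Jung, G.~Noarov, R.~Ramalingam and A.~Roth. Batch multivalid conformal prediction. ICLR, 2023. arXiv:2209.15145.
\bibitem{squint} W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
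\bibitem{multilevel} J.~Lu, K.~Balasubramanian, A.~Podkopaev and S.~Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.
\bibitem{lnr} J.~Lu, G.~Noarov and A.~Roth. Calibrated multiaccuracy: deterministic and randomized sample complexity. arXiv:2611.03305, 2026.
\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 1990.
\bibitem{nr} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
\bibitem{sy} S.~Srinivasan and A.~Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.
\bibitem{vts} V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. AISTATS, 2005.
\end{thebibliography}

\appendix

\section{Missing Details from Section~\ref{sec:algs}}

\subsection{Plans and Tests}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
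Call $x$ good if
\[
p(C(x))\le\frac{2N_x+10L}{n}\qquad\text{and, when }N_x\ge1,\qquad\|\hat F_x-F_x\|_\infty\le e_x .
\]

\emph{The mass of good points.} Fix $x$. If $np_x>8L$, the Chernoff bound gives $\Pr[N_x<np_x/2]\le e^{-np_x/8}\le e^{-L}$. So in all cases $p_x\le(2N_x+8L)/n$, except with probability $e^{-L}$.

Suppose the run of unobserved points immediately after $x$ has mass at least $L/n$. Then $S_1$ misses the shortest run that starts there and has at least that mass. This is a fixed set, so the event has probability at most $e^{-L}$. The same holds before $x$. The first condition therefore fails with probability at most $3e^{-L}$.

The DKW inequality \cite{massart} states that the empirical CDF of $N$ i.i.d.\ draws deviates by more than $t$ in supremum norm with probability at most $2e^{-2Nt^2}$. Conditioning on $N_x$, the second condition fails with probability at most $2e^{-2L}$.

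The expected mass of bad points is thus at most $5e^{-L}=\alpha\delta/5$. By Markov's inequality, this mass exceeds $\alpha$ with probability at most $\delta/5$.

\emph{Part (a).} We have $\hat F_x(\hat v_x)\ge q$, and $\hat F_x(v)<q$ for $v<\hat v_x$. Continuity of $F_x$ gives $|r_x(\hat v_x)|\le e_x\le\eps$.

\emph{Part (b).} When $V_x=V$ and $w_x=1$, the first two claims are immediate. Consider the narrow plan with $N_x\ge1$. Almost surely $\hat F_x(0)=0$ and $\hat F_x(1)=1$, so $v_x^-<v_x^+$. Either $v_x^-=0$ or $\hat F_x(v_x^-)<q-e_x$, and in both cases $r_x(v_x^-)\le0$. By definition $\hat F_x(v_x^-+1/m)\ge q-e_x$. Hence
\[
r_x(v_x^-)\ge-2e_x-\rho/m\ge-3e_x,
\]
since $\rho/m\le\eps<e_x$ for rare $x$. Symmetrically $0\le r_x(v_x^+)\le3e_x$. Monotonicity and $|r_x|\le1$ give $|r_x|\le w_x$ on $V_x$.

For the third claim, the narrow plan has $w_x^2(2N_x+10L)\le18L+10L$. The wide plan has $2N_x+10L\le12L/\alpha$.

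\emph{Part (c).} Split $[0,1]$ into $k_*$ intervals of equal marginal score mass. Each contains one of the first $m_*$ scores, except with probability $k_*e^{-m_*/k_*}\le\delta/5$. In that case the interior of a gap meets at most two of the intervals, so the gap has mass at most $2/k_*\le\alpha/N_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Fix $g$. Let $P_u=\Pr_\phi[g(x)=1,v=u]$. Let $\beta_u=\E_\phi[r_x(u)\mid g(x)=1,v=u]$, with $\beta_u=0$ when $P_u=0$. The error on $g$ is $\sum_uP_u\beta_u^2$.

If $|\beta_u|<\eps$, put $\theta(u)=0$. Otherwise choose $\theta(u)\in\Theta$ with the sign of $\beta_u$ and with $|\beta_u|/2\le|\theta(u)|\le|\beta_u|$. In the second case $2\theta(u)\beta_u-\theta(u)^2\ge\frac34\beta_u^2$. Therefore
\[
\sum_uP_u\beta_u^2\le\alpha+\tfrac43\,\E_\phi\big[g(x)\big(2\theta(v)r_x(v)-\theta(v)^2\big)\big].
\]
Now use $2\theta r-\theta^2=r^2-(\theta-r)^2$. Bad points contribute at most $\alpha$ to the expectation, and so do good frequent points. At a good rare point $|r_x(v)|\le w_x$, so clipping $\theta(v)$ to $[-w_x,w_x]$ does not increase its distance from $r_x(v)$. These points contribute at most $J_1^\circ(\phi,h)$, where $h$ is the test indexed by $g$ and $\theta|_V$. Finally, $\alpha+\frac43\cdot2\alpha\le4\alpha$.
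\end{proof}

\subsection{The Response}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
We use Hilbert's inequality for finite real sequences, in the form
\begin{equation}\label{eq:hilbert}
\Big|\sum_{i,j}\frac{y_iz_j}{j-i+1/2}\Big|\le\pi\|y\|_2\|z\|_2 .
\end{equation}
It follows from the identity $(k+\frac12)^{-1}=-\mathrm i\pi\int_0^1e^{2\pi\mathrm i(k+1/2)t}\,dt$ for integers $k$, together with Cauchy--Schwarz and Parseval's identity.

Let $T=\lfloor\log_2N\rfloor$ and keep the first $2^T$ indices. We may assume $T\ge2$. Put $u_{ij}=\E[g_i\theta_j^2]$. The hypothesis says that
\begin{equation}\label{eq:tij}
t_{ij}:=\frac{\E[g_i\theta_j]}{j-i+1/2}\ \ge\ \frac{u_{ij}/16+\eps^2/2}{|j-i+1/2|}.
\end{equation}
For $0\le k\le T$, split the indices into consecutive blocks of length $2^k$. Let $P_k$ be the set of the $2^{T+k}$ ordered pairs that lie in a common block. Define
\[
\Gamma_k=2^{-T}\sum_{(i,j)\in P_k}t_{ij},\qquad c_k=2^{-T-k}\sum_{(i,j)\in P_k}u_{ij}.
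\]

\emph{An upper bound on $\Gamma_k$.} Apply \eqref{eq:hilbert} in a block $B$, and use $g_i^2\le g_i$ and Jensen's inequality. This gives $\sum_{i,j\in B}t_{ij}\le\pi(\sum_{i,j\in B}u_{ij})^{1/2}$. Cauchy--Schwarz over the $2^{T-k}$ blocks then yields
\begin{equation}\label{eq:gup}
\Gamma_k\le\pi\sqrt{c_k}.
\end{equation}

\emph{A lower bound on $\Gamma_k$.} By \eqref{eq:tij}, $\Gamma_0\ge c_0/8$. The set $P_k\setminus P_{k-1}$ has $2^{T+k-1}$ pairs, each with $|j-i+\frac12|\le2^k$. The sum of $u_{ij}$ over this set is $2^{T+k-1}(2c_k-c_{k-1})$. Hence
\[
\Gamma_k-\Gamma_{k-1}\ge\frac{2c_k-c_{k-1}}{32}+\frac{\eps^2}4 .
\]
Summing these inequalities gives
\begin{equation}\label{eq:glow}
\Gamma_k\ge A_k:=\sum_{l=1}^k\Big(\frac{c_l}{32}+\frac{\eps^2}4\Big).
\end{equation}

\emph{Combining the bounds.} For $k\ge2$, \eqref{eq:gup} and \eqref{eq:glow} imply
\[
A_k-A_{k-1}\ge\frac{c_k}{32}\ge\frac{A_kA_{k-1}}{32\pi^2},
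\qquad\text{that is,}\qquad
\frac1{A_{k-1}}-\frac1{A_k}\ge\frac1{32\pi^2}.
\]
Let $k_0=\lfloor T/2\rfloor$ and sum over $k_0<k\le2k_0$. We obtain
\[
\frac{k_0}{32\pi^2}\le\frac1{A_{k_0}}\le\frac4{k_0\eps^2}.
\]
Thus $k_0\le\sqrt{128}\,\pi/\eps\le36/\eps$, and $N<2^{2k_0+2}\le N_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
The quantity to be bounded is $\sum_xp_xy_x$, where
\[
y_x=\E_{v\sim\phi^\mu_x}\big[2a_x(v)r_x(v)-u_x(v)/8\big].
\]
We have $y_x=0$ at frequent points and $y_x\le2$ everywhere, so bad points contribute at most $2\alpha$.

Let $x$ be good and rare. In case 1 of Definition~\ref{def:response}, $y_x\le\alpha$. In case 2, $y_x\le0$ by Lemma~\ref{lem:plan}(b). In cases 3 and 4, put
\[
b=\phi^\mu_x(v)|a_x(v)|=\phi^\mu_x(v')|a_x(v')|,\qquad\Delta_x=F_x(v')-F_x(v)\ge0 .
\]
In case 3 the linear part of $y_x$ is $-2b\Delta_x$, so $y_x\le0$. In case 4 it is $2b\Delta_x$. Under $\phi^\mu_x$ we also have $\E u_x\ge\E a_x^2\ge(\E|a_x|)^2=4b^2$. Hence $y_x\le2b\Delta_x-b^2/2\le2\Delta_x^2$.

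It remains to show that $\sum_{x\text{ critical}}p_x\Delta_x^2\le\alpha$. In the narrow plan this follows from $\Delta_x\le\rho/m\le\eps$.

In the wide plan, let $v_1<\dots<v_N$ be the right endpoints of the gaps that have a critical point. Choose a critical point $x_i$ for the $i$-th of these gaps. Then $a_{x_i}(v_j)$ is positive for $j\ge i$ and negative for $j<i$. Since case 1 did not apply,
\[
2\sgn(j-i)\,a_{x_i}(v_j)>u_{x_i}(v_j)/8+\eps^2\quad\text{for all }i,j.
\]
All radii equal $1$, so $h(x_i,v_j)=g(x_i)\theta(v_j)$. Lemma~\ref{lem:ladder} gives $N\le N_*$. The points critical for a gap $I$ satisfy
\[
\sum p_x\Delta_x^2\le\sum p_x\Delta_x\le\Pr[s\in I]\le\alpha/N_* .
\]
Summing over the $N$ gaps completes the proof.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix $h$, and abbreviate $h_x=h(x,f(x))$. For a cell $C$, with sums over its good rare points, define
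\[
Y_C=\sum_xp_x\big(2h_xr_x(f(x))-h_x^2\big),\qquad Z_C=\sum_xp_xh_x^2 .
\]
The $Y_C$ are independent and sum to $J_1^\circ(f,h)$. By Lemma~\ref{lem:plan}(b), $\sum_xp_xw_x^2\le\tau$ within a cell, and
\[
|2h_xr_x(f(x))-h_x^2|\le3w_x|h_x|\le3w_x^2 .
\]
Hence $|Y_C|\le3\tau$, and Cauchy--Schwarz gives $Y_C^2\le9\tau Z_C$.

Put $\lambda=1/(18\tau)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields
\[
\E e^{\lambda Y_C}\le\exp\big(\lambda\,\E[Y_C+Z_C/2]\big).
\]
Each $f(x)$ has distribution $\bar\phi_x$, so $\sum_C\E[Y_C+Z_C/2]=J_{1/2}^\circ(\bar\phi,h)$. By independence and Markov's inequality, the claim fails for $h$ with probability at most $e^{-\Lambda}$. A union bound over $\cH$ finishes the proof.
\end{proof}

\section{Missing Details from Section~\ref{sec:gen}}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Let $\E_t$ condition on the plan and the first $t-1$ rounds. We have $\E_t\ell_t(h)=J_{1/4}(\phi^t,h)$ and $|\ell_t(h)|\le3|h(x_t,v_t)|\le3$. Since $9\eta=1/8$, the inequality $e^y\le1+y+y^2$ gives
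\begin{align}
\E_te^{\eta\ell_t(h)}&\le1+\eta J_{1/8}(\phi^t,h),\label{eq:plus}\\
\E_te^{-\eta\ell_t(h)}&\le1-\eta J_{3/8}(\phi^t,h).\label{eq:minus}
\end{align}
Let $Z_t=|\cH|^{-1}\sum_h\exp(\eta\sum_{i\le t}\ell_i(h))$. By \eqref{eq:plus} and Lemma~\ref{lem:response}, $\E_tZ_t\le e^{5\eta\alpha}Z_{t-1}$. Markov's inequality shows that, with probability at least $1-\delta/5$,
\[
\sum_t\ell_t(h)\le5\alpha n+\Lambda/\eta\quad\text{for all }h .
\]
By \eqref{eq:minus}, $\exp\big(\eta\sum_{i\le t}(J_{3/8}(\phi^i,h)-\ell_i(h))\big)$ is a supermartingale for each $h$. Markov's inequality and a union bound show that, with probability at least $1-\delta/5$,
\[
\sum_tJ_{3/8}(\phi^t,h)\le\sum_t\ell_t(h)+\Lambda/\eta\quad\text{for all }h .
\]
Combine the two bounds and divide by $n$, using that $J_{3/8}$ is linear in the rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each hypothesis on $n$ implies $n\ge144\Lambda/\alpha\ge m$. The conclusions of Lemmas~\ref{lem:plan}, \ref{lem:round} and \ref{lem:hedge} hold together with probability at least $1-\delta$.

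The integrand of $J_{3/8}$ is at least $-3$, and the bad points have mass at most $\alpha$. So for every $h$,
\[
J_1^\circ(\bar\phi,h)\le J_{1/2}^\circ(\bar\phi,h)\le J_{3/8}(\bar\phi,h)+3\alpha\le9\alpha .
\]
Lemma~\ref{lem:tests} gives $\Err(\bar\phi)\le16\alpha$.

Under the hypothesis of part 2 we have $\tau\Lambda\le\alpha/6$. Lemma~\ref{lem:round} then gives $J_1^\circ(f,h)\le12\alpha$ for every $h$. Since $f$ follows the plan, Lemma~\ref{lem:tests} gives $\Err(f)\le20\alpha$.
\end{proof}

\section{Missing Details from Section~\ref{sec:lower}}

Put $\kappa=q(1-q)\le1/4$. Throughout, $\alpha$ is small enough in terms of $q$, and $x$ is uniform on $\cX=\{0,\dots,K-1\}$. We say that $\cG$ \emph{contains} a function $\sigma:\cX\to\{\pm1\}$ if it contains both of its level sets. In that case, by \eqref{eq:l1}, any rule with error at most $\alpha$ satisfies
\begin{equation}\label{eq:signed}
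\big|\E_\phi[\sigma(x)\theta(v)r_x(v)]\big|\le2\eps\quad\text{for all }\theta:[0,1]\to[-1,1].
\end{equation}

\subsection{Hidden Bits}

For $0<\gamma\le1/2$, define two CDFs on $[0,1]$ by $\Psi_{\pm1}(u)=u\pm\gamma u(1-u)$. Their densities lie in $[1/2,3/2]$. Each hard family below is indexed by $z\in\{\pm1\}^K$. Given $x$, the score is a known increasing affine function of a draw $U\sim\Psi_{z_x}$. The groups never depend on $z$. The next lemma is an instance of Assouad's method.

\begin{lemma}\label{lem:assouad}
Suppose that for every $z$, with probability at least $2/3$, a learner given $n$ samples outputs a possibly randomized guess $\hat z$ with $\Pr[\hat z_x\ne z_x]\le1/8$. The inner probability is over a uniform $x$ and the randomness of the guess. Then $n\ge K/(54\gamma^2)$.
\end{lemma}

\begin{proof}
The overall probability of a wrong guess is at most $\frac13+\frac23\cdot\frac18=\frac5{12}$. Bounding KL divergence by $\chi^2$ divergence gives
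\[
\mathrm{KL}(\Psi_1\|\Psi_{-1})\le2\int_0^14\gamma^2(1-2u)^2\,du\le3\gamma^2 .
\]
By Pinsker's inequality, flipping one bit changes the law of the sample by at most $t=\sqrt{3n\gamma^2/(2K)}$ in total variation. For uniform $z$, every guess of that bit is therefore wrong with probability at least $(1-t)/2$. Hence $t\ge1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $K=\lfloor\log_2M\rfloor$, let $\cG$ consist of all subsets of $\cX$, and let $s=U$ with $\gamma=24\eps/\kappa$. Then
\[
r_x(v)=v-q+z_x\gamma v(1-v).
\]
Suppose $\Err(\phi)\le\alpha$. Applying \eqref{eq:l1} with $g\equiv1$ and $\theta(v)=\sgn(v-q)$ gives $\E_\phi|v-q|\le\eps+\gamma/4$. Applying \eqref{eq:signed} with $\theta\equiv1$ and $\sigma(x)=\sgn\E_{v\sim\phi_x}r_x(v)$ gives $\E_x|\E_{v\sim\phi_x}r_x(v)|\le2\eps$.

Let $b_x=\E_{v\sim\phi_x}[v-q]$. Since $|v(1-v)-\kappa|\le|v-q|$,
\[
\E_x|b_x+z_x\gamma\kappa|\le2\eps+\gamma(\eps+\gamma/4)\le3\eps .
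\]
Guess $\hat z_x=-\sgn b_x$. A wrong guess forces $|b_x+z_x\gamma\kappa|\ge\gamma\kappa=24\eps$, so at most one eighth of the guesses are wrong. Lemma~\ref{lem:assouad} gives $n\ge K\kappa^2/(54\cdot24^2\alpha)$.
\end{proof}

\subsection{The Staircase}

\paragraph{Distributions.}
Let $B$ be an integer with $1\le B\le\rho/3$, to be chosen later. Set
\[
W=\Big\lfloor\frac{\kappa}{432\eps}\Big\rfloor\ge2,\qquad K=BW,\qquad\gamma=\frac1W,\qquad s=\frac{x+WU}{2K}.
\]
The scores lie in $[0,1]$, and their conditional densities are at most $3K/W\le\rho$. For a threshold $v$ put $y(v)=2Kv-qW$, so that
\[
r_x(v)=\Psi_{z_x}\Big(q+\frac{y(v)-x}W\Big)-q .
\]
Let $\iota(v)\in[-K,2K]$ be an integer nearest to $y(v)$, and let $D=|\iota(v)-x|\le2K$. We claim that
\begin{equation}\label{eq:slope}
D\ge1\quad\Longrightarrow\quad\sgn(\iota(v)-x)\,r_x(v)\ge\min\Big\{\frac D{4W},\kappa\Big\}.
\end{equation}
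Indeed, $y(v)-x$ has the sign of $\iota(v)-x$ and magnitude at least $D/2$. If the argument of $\Psi_{z_x}$ lies in $[0,1]$, then $r_x(v)$ is within $1/(4W)$ of $(y(v)-x)/W$. Otherwise $r_x(v)$ is $-q$ or $1-q$, according to that sign.

\paragraph{Groups.}
A \emph{scale} is a power of two $\ell$ with $1\le\ell\le2K$. There are at most $T=\log_2(4K)$ scales. Let $I$ be the set of integers in $[-K-2,2K+2]$, so $|I|\le8K$. Let $A=\lceil5\ln(8K)/\alpha\rceil\le6T/\alpha$. There are functions $\sigma_1,\dots,\sigma_A:I\to\{\pm1\}$ with
\begin{equation}\label{eq:code}
\Big|\frac1A\sum_{a=1}^A\sigma_a(i)\sigma_a(i')-\ind[i=i']\Big|\le\eps\quad\text{for all }i,i'\in I .
\end{equation}
For independent uniform signs, Hoeffding's inequality bounds the probability that \eqref{eq:code} fails by $(8K)^2e^{-A\alpha/2}<1$.

Let $\cG_0$ consist of the level sets of the functions $x\mapsto\sigma_a(\lfloor x/\ell\rfloor)$, over all $a$ and all scales $\ell$. Then $|\cG_0|\le12T^2/\alpha$.

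Call a scale \emph{far} if $\ell>4\kappa W$. Let $\mathsf{Far}$ be the event that $\ell\le D<2\ell$ for some far scale $\ell$.

\begin{lemma}\label{lem:stair}
Suppose that $\cG\supseteq\cG_0$ and $\Err(\phi)\le\alpha$. Draw $v\sim\phi_x$ and guess $\hat z_x=-\sgn(y(v)-x)$. Then
\[
\Pr_\phi[\hat z_x\ne z_x]\le\frac1{16}+\Pr_\phi[\mathsf{Far}],
\qquad
\Pr_\phi[\mathsf{Far}]\le\frac{\min\{12\eps T,\ \E_\phi|r_x(v)|\}}{\kappa}.
\]
\end{lemma}

\begin{proof}
For a scale $\ell$ and $j\in\{-2,\dots,2\}$, let $E_{\ell,j}$ be the event $\lfloor\iota(v)/\ell\rfloor-\lfloor x/\ell\rfloor=j$. Fix $\theta:[0,1]\to[-1,1]$. Apply \eqref{eq:signed} to the sign function $\sigma_a(\lfloor x/\ell\rfloor)$ and the multiplier $\theta(v)\sigma_a(\lfloor\iota(v)/\ell\rfloor-j)$. Averaging over $a$ and using \eqref{eq:code} gives
\begin{equation}\label{eq:offset}
\big|\E_\phi\big[\theta(v)r_x(v)\ind[E_{\ell,j}]\big]\big|\le3\eps .
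\end{equation}

\emph{Positive distances.} For $j\ne0$, \eqref{eq:slope} shows that the residual has the sign of $j$ on $E_{\ell,j}$. If $\ell\le D<2\ell$, then $E_{\ell,j}$ holds for some $j\in\{\pm1,\pm2\}$. So \eqref{eq:offset} with $\theta\equiv1$ yields
\[
\E_\phi\big[|r_x(v)|\,\ind[\ell\le D<2\ell]\big]\le12\eps .
\]
At a far scale, \eqref{eq:slope} gives $|r_x(v)|\ge\kappa$. This proves both bounds on $\Pr_\phi[\mathsf{Far}]$. At any other scale $|r_x(v)|\ge\ell/(4W)$. Those scales have total probability at most $\sum_\ell48\eps W/\ell\le96\eps W$.

\emph{Distance zero.} Take $\ell=1$ and $j=0$ in \eqref{eq:offset}. Let $\theta(v)=\sgn r_{\iota(v)}(v)$ when $\iota(v)\in\cX$, and $\theta(v)=0$ otherwise. This gives $\E_\phi[|r_x(v)|\ind[D=0]]\le3\eps$. A wrong guess implies $z_x(y(v)-x)\ge0$, and then monotonicity gives
\[
z_xr_x(v)\ge z_x(\Psi_{z_x}(q)-q)=\kappa/W .
\]
Hence $\Pr_\phi[D=0,\ \hat z_x\ne z_x]\le3\eps W/\kappa$.

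Finally, $96\eps W+3\eps W/\kappa\le27\eps W/\kappa\le1/16$.
\end{proof}

Suppose that every admissible output with error at most $\alpha$ has $\Pr_\phi[\mathsf{Far}]\le1/16$. Then Lemmas~\ref{lem:assouad} and \ref{lem:stair} give
\begin{equation}\label{eq:final}
n\ge\frac{KW^2}{54}=\frac{BW^3}{54}=\Omega_q(B\alpha^{-3/2}).
\end{equation}
It remains to choose $B$ and the groups.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\cG=\cG_0$ and $B=\lfloor\min\{\rho/3,\,2^{\kappa/(400\eps)}\}\rfloor$. For small $\alpha$,
\[
T\le\frac\kappa{400\eps}+\log_2(4W)\le\frac\kappa{192\eps}.
\]
So $|\cG_0|\le12T^2/\alpha\le\alpha^{-2}\le M$, and $\Pr_\phi[\mathsf{Far}]\le12\eps T/\kappa\le1/16$. Now apply \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
If $d<1/\alpha$, then $d/\eps\le\alpha^{-3/2}\le2^{\kappa/(400\eps)}$ for small $\alpha$, and the preceding proof gives the claim. So assume $d\ge1/\alpha$, and take $B=\lfloor\min\{\rho/3,\,dW/2\}\rfloor$.

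Split $\cX$ into consecutive blocks of length $W^2$, the last possibly shorter. There are $k=\lceil B/W\rceil\le d/2+1$ blocks. Add to $\cG_0$ the level sets of all functions
\[
\sigma(x)=\xi_{\lfloor x/W^2\rfloor}\,\zeta_{x\bmod W^2},\qquad\xi\in\{\pm1\}^k,\quad\zeta\in\{\pm1\}^{W^2}.
\]
This family is closed under negation, and $W^2\le d/10^6$. So we add at most $2^{k+W^2}\le2^d$ groups. Also $K\le d^2$, so $|\cG_0|\le12d\log_2^2(4d^2)$. Since $d\ge1/\alpha$ is large, there are at most $e^d=M$ groups in total.

Let $f$ be deterministic with $\Err(f)\le\alpha$, and write $r(x)=r_x(f(x))$. For each $\zeta$, choose $\xi$ to match the signs of the block sums. Then \eqref{eq:signed} with $\theta\equiv1$ gives
\[
\frac1K\sum_{\text{blocks }Q}\Big|\sum_{x\in Q}\zeta_{x\bmod W^2}\,r(x)\Big|\le2\eps .
\]
Average over uniform $\zeta$. Khintchine's inequality states that $\E|\sum_i\zeta_it_i|\ge\|t\|_2/\sqrt3$. For a vector with at most $W^2$ entries, the right side is at least $\|t\|_1/(\sqrt3W)$. Therefore $\E_x|r(x)|\le2\sqrt3\,\eps W$.

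Lemma~\ref{lem:stair} now gives $\Pr[\mathsf{Far}]\le2\sqrt3\,\eps W/\kappa\le1/16$. Since $B=\Omega_q(\min\{\rho,d/\eps\})$, \eqref{eq:final} completes the proof.
\end{proof}

\end{document}
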